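\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[left=1.25in,right=1.25in,top=1in,bottom=1in]{geometry}

\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{assumption}[theorem]{Assumption}
\theoremstyle{remark}
\newtheorem{remark}{Remark}

\newcommand{\G}{\mathcal{G}}
\newcommand{\hG}{\widehat{\mathcal{G}}}
\newcommand{\hA}{\widehat{A}}
\newcommand{\hP}{\widehat{P}}
\newcommand{\hM}{\widehat{M}}
\newcommand{\Ci}{C_{\infty}}
\newcommand{\hCi}{\widehat{C}_{\infty}}
\newcommand{\ri}{r_{\infty}}
\newcommand{\hri}{\widehat{r}_{\infty}}
\newcommand{\Se}{\Sigma_{\eta}}
\newcommand{\So}{\Sigma_{\omega}}

\title{A short proof of the surrogate error estimate\\
for linear unscented Kalman inversion}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
When unscented Kalman inversion (UKI) is run with a surrogate in place of the
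forward model, the model error is passed on to the limiting mean and
covariance. The main theorem of Gao, Yan and Zhou bounds this effect for
linear models. Their argument differentiates a Riccati map and invokes a
contraction property of that map. We give an elementary proof that needs
neither step. It rests on one observation: a relative perturbation of the
information matrix changes the equilibrium prediction precision by at most
the same relative amount. This follows in a few lines from the fact that
inversion reverses the order of positive definite matrices. We obtain the
theorem under its original hypotheses and with explicit constants. A
$2\times2$ example shows that the contraction inequality in the earlier
argument can fail, so the new proof also closes a gap.
\end{abstract}

\noindent\textbf{Key words.} Bayesian inverse problems, unscented Kalman
inversion, surrogate models, Riccati equation, Loewner order.

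\section{Introduction}

Most of the cost of a Bayesian inverse problem lies in evaluating the forward
model $\G$. Unscented Kalman inversion \cite{HSS} keeps the number of
evaluations moderate by propagating a Gaussian approximation. Gao, Yan and
Zhou \cite{GYZ} lowered the cost further by replacing $\G$ with an adaptively
trained neural operator $\hG$. Their main theoretical result
\cite[Theorem~3.6]{GYZ} concerns linear $\G$ and $\hG$. It states that a model
error of size $\epsilon$ changes the limiting mean and the limiting
\textit{precision} (inverse covariance) by $\mathcal{O}(\epsilon)$.

The difficulty is that the limiting covariance is known only implicitly, as
the solution of a discrete algebraic Riccati equation. The proof in
\cite{GYZ} computes the derivative of the Riccati map, cites \cite{HSS} for a
bound $\beta<1$ on its norm, and applies the mean value theorem for matrix
functions. In the spectral norm, however, such a bound need not hold. Two
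established theories offer other routes. One is the perturbation theory of
Riccati equations, developed by Konstantinov et al.\ \cite{KPC} and Sun
\cite{Sun}, and recently approached in the frequency domain by Newton et al.\
\cite{NBS}. It covers more general perturbations than are needed here, but it
goes through the stability of a closed-loop matrix and requires the
perturbation to be small. The other proves that Riccati maps contract
invariant metrics on the positive definite cone; see Bougerol \cite{Bou} and
Lee and Lim \cite{LL}. To use it, one must estimate a contraction rate and
then return from the metric to the norm.

We show that comparing the two equilibria requires no contraction rate and no
stability estimate. It suffices to take the least factor by which one matrix
dominates another and insert it into the equilibrium equations. This device
is classical in the theory of order-preserving maps on cones, where it goes
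back to Krasnosel'skii \cite[Chapter~6]{Kra}; see also Thompson \cite{Tho}.
The closest version we know is in Lins \cite{Lins}, whose Lemma~4.5 uses the
device to compare sub- and super-eigenvectors, and whose Section~6 treats the
Riccati map as an order-preserving subhomogeneous map. We claim no novelty
for the device itself. The contributions of this note are the following.
\begin{itemize}
\item We prove \cite[Theorem~3.6]{GYZ} in full from two basic facts about
symmetric matrices. The argument uses no derivatives, no iteration and no
result on Riccati equations.
\item We give a formula for $\beta$ that does not involve the surrogate or the
equilibria, and we replace the factor $1+\alpha\beta$ in the estimate of the
mean by $1-\alpha\beta$.
\item We show by an exact example that the contraction step of \cite{GYZ} can
fail under the hypotheses of the theorem.
\end{itemize}

Section~\ref{sec:background} recalls the equilibrium equations.
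Section~\ref{sec:analysis} contains the assumptions, the comparison lemma and
the theorem, which is deduced from the lemma in Appendix~\ref{app}. The
example is in Section~\ref{sec:example}, and Section~\ref{sec:conclusion}
concludes.

\section{Background}\label{sec:background}

This section fixes the notation and lists the two facts used in the proof.

\subsection{Unscented Kalman inversion for linear models}

Fix data $y\in\mathbb{R}^{N_y}$, a parameter $\alpha\in(0,1]$, and positive
definite covariance matrices $\So$ and $\Se$. For a linear model
$\G\in\mathbb{R}^{N_y\times N_m}$, UKI is the Kalman filter for
\[
m_{n+1}=\alpha m_n+\omega_{n+1},\qquad y_{n+1}=\G m_{n+1}+\eta_{n+1},
\]
where $\omega_n\sim\mathcal{N}(0,\So)$, $\eta_n\sim\mathcal{N}(0,\Se)$, and
every observation is set equal to $y$. The dynamics are centered at the
origin, as in the equilibrium equations of \cite[Section~3.4]{GYZ}. Define the
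\textit{information matrix} and the \textit{prediction precision} by
\begin{equation}\label{eq:AP}
A=\G^{T}\Se^{-1}\G,\qquad P=(\alpha^{2}\Ci+\So)^{-1}.
\end{equation}
The equations for the equilibrium mean $\ri$ and the positive definite
equilibrium covariance $\Ci$ then read
\begin{subequations}\label{eq:equil}
\begin{align}
\Ci^{-1}&=A+P,\label{eq:cov}\\
\Ci^{-1}\ri&=\G^{T}\Se^{-1}y+\alpha P\ri.\label{eq:mean}
\end{align}
\end{subequations}
Replacing $\G$ by a linear surrogate $\hG$ in
\eqref{eq:AP}--\eqref{eq:equil} defines $\hA$, $\hP$, $\hCi$ and $\hri$. The
theorem compares these two equilibria. Convergence of the filter to its
equilibrium as $n\to\infty$ is a separate question, studied in \cite{HSS},
and is not used here.

\subsection{The order on symmetric matrices}

We write $X\preceq Y$ if $Y-X$ is positive semidefinite and $X\prec Y$ if it
is positive definite. The Euclidean and spectral norms are denoted by
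$\|\cdot\|_2$. We use the following facts without further comment.
\begin{itemize}
\item If $0\prec X\preceq Y$, then $Y^{-1}\preceq X^{-1}$, and likewise for
strict inequalities.
\item A symmetric matrix $Z$ satisfies $\|Z\|_2\le c$ if and only if
$-cI\preceq Z\preceq cI$.
\end{itemize}
They follow by diagonalizing $X^{-1/2}YX^{-1/2}$ and $Z$, respectively.

\section{Convergence analysis for linear models}\label{sec:analysis}

We work with the three assumptions of \cite{GYZ}.

\begin{assumption}\label{as:1}
The linear surrogate has accuracy $\epsilon$, that is,
$\|\hG-\G\|_2<\epsilon$.
\end{assumption}

\begin{assumption}\label{as:2}
There is a constant $H$ with $\|\G\|_2<H$.
\end{assumption}

\begin{assumption}\label{as:3}
The matrix $A$ is positive definite, and $\|A\|_2>C_1$ for a constant
$C_1>0$.
\end{assumption}

As in the proof in \cite{GYZ}, we take $H$ to bound $\|\hG\|_2$ as well. This
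is automatic when $\epsilon\le H-\|\G\|_2$, and otherwise it is achieved by
replacing $H$ with $H+\epsilon$. Remark~\ref{rem:H} shows how to keep the
original $H$ instead.

The next lemma handles all of the nonlinearity in the problem.

\begin{lemma}\label{lem}
Let $\delta\ge0$. If $(1-\delta)A\preceq\hA\preceq(1+\delta)A$, then
$(1-\delta)P\preceq\hP\preceq(1+\delta)P$.
\end{lemma}

\begin{proof}
We show that, for every $t\ge1$,
\begin{equation}\label{eq:compare}
\hA\preceq tA\quad\Longrightarrow\quad\hP\preceq tP.
\end{equation}
Let $s$ be the least number with $\hP\preceq sP$, and suppose that $s>t$. Then
\[
\hCi^{-1}=\hA+\hP\preceq s(A+P)=s\,\Ci^{-1},
\]
so $\Ci\preceq s\,\hCi$. Since $s>1$ and $\So\succ0$, it follows that
\[
P^{-1}=\alpha^{2}\Ci+\So\prec s\,(\alpha^{2}\hCi+\So)=s\,\hP^{-1}.
\]
Hence $\hP\prec sP$, which contradicts the minimality of $s$ and proves
\eqref{eq:compare}.

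The upper bound in the lemma is the case $t=1+\delta$. The lower bound is
trivial if $\delta\ge1$. Otherwise it is the case $t=1/(1-\delta)$ with the
two models interchanged.
\end{proof}

To state the theorem, we recall the constants of \cite{GYZ}. Let
$H_\eta=\|\Se^{-1}\|_2$ and $H_y=\|y\|_2$. Let $C_2>0$ be a lower bound for
$\|\hA\|_2$, and let $K_1,K_2$ be upper bounds for the condition numbers of
$A,\hA$. (The range condition below makes both matrices positive definite.)
Thus
\begin{equation}\label{eq:inv}
\|A^{-1}\|_2\le\frac{K_1}{C_1},\qquad \|\hA^{-1}\|_2\le\frac{K_2}{C_2}.
\end{equation}
For the remaining constant we take
\begin{equation}\label{eq:beta}
\beta=\frac{\gamma}{1+\gamma}\in(0,1),\qquad\text{where}\quad
\gamma=\|A^{-1}\|_2\,\|\So^{-1}\|_2 .
\end{equation}

\begin{theorem}\label{thm}
Let Assumptions~\ref{as:1}--\ref{as:3} hold, with $\So\succ0$, $\Se\succ0$ and
$\operatorname{Range}(\G^{T})=\operatorname{Range}(\hG^{T})=\mathbb{R}^{N_m}$.
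Then, for every $\alpha\in(0,1]$,
\begin{align}
\|\Ci^{-1}-\hCi^{-1}\|_2&\le\frac{2\epsilon HH_\eta}{1-\beta},
\label{eq:thm1}\\
\|\ri-\hri\|_2&\le\frac{K_1H_\eta H_y}{C_1}
\left(1+\frac{2(1-\alpha\beta)K_2H_\eta H^{2}}{(1-\beta)C_2}\right)\epsilon .
\label{eq:thm2}
\end{align}
For all sufficiently small $\epsilon$ one may take $C_2=C_1/2$ and
$K_2=3K_1$. In particular, $\hCi^{-1}\to\Ci^{-1}$ and $\hri\to\ri$ as
$\epsilon\to0$.
\end{theorem}

\begin{proof}
See Appendix~\ref{app}.
\end{proof}

The estimates stated in \cite[Theorem~3.6]{GYZ} are \eqref{eq:thm1} and
\eqref{eq:thm2} with $1-\alpha\beta$ replaced by the larger factor
$1+\alpha\beta$, so they follow.

\begin{remark}\label{rem:H}
Suppose that $H$ is only known to bound $\|\G\|_2$, and let
$\epsilon\le\epsilon_0$ for an arbitrary $\epsilon_0$. Apply
Theorem~\ref{thm} with $\theta H$ in place of $H$, where
$\theta=1+\epsilon_0/H$. The estimates of \cite{GYZ} follow with the original
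$H$ and with $1-(1-\beta)/\theta^{2}\in(0,1)$ in place of $\beta$.
\end{remark}

\begin{remark}
The equilibria exist and are unique. The continuous map
$C\mapsto(A+(\alpha^{2}C+\So)^{-1})^{-1}$ preserves order on positive
semidefinite matrices, and its values are positive definite and at most
$A^{-1}$. Its iterates from $C=0$ therefore increase to a solution of
\eqref{eq:cov}. Lemma~\ref{lem} with $\delta=0$ shows that any two positive
definite solutions agree. The mean is then determined by the nonsingular
system \eqref{eq:normal}.
\end{remark}

\section{An example}\label{sec:example}

The statement of \cite[Theorem~3.6]{GYZ} leaves the constant $\beta$
unspecified. The proof there takes it to be a contraction constant of
$f(X)=(\alpha^{2}X^{-1}+\So)^{-1}$ and uses the inequality
\begin{equation}\label{eq:contraction}
\|f(\Ci^{-1})-f(\hCi^{-1})\|_2\le\beta\,\|\Ci^{-1}-\hCi^{-1}\|_2,
\qquad\beta<1 .
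\end{equation}
We show that this can fail for arbitrarily accurate surrogates, so that a
different definition of $\beta$, such as \eqref{eq:beta}, is necessary.

Take $N_m=N_y=2$, $\alpha=1$, $\Se=I$, and
\[
\So=\begin{pmatrix}10&3\\3&1\end{pmatrix},\qquad
X_h=\begin{pmatrix}1+h&0\\0&11\end{pmatrix},\qquad h\ge0 .
\]
Since $f(X_h)\prec X_h$, the matrix $\G_h=(X_h-f(X_h))^{1/2}$ is invertible
and continuous in $h$. By \eqref{eq:cov}, its equilibrium precision is $X_h$.
Thus $\G=\G_0$ and $\hG=\G_h$ satisfy the hypotheses of Theorem~\ref{thm},
with $\epsilon\to0$ as $h\to0$. Direct inversion gives
\[
f(X_h)-f(X_0)=\frac{h}{121+77h}\,ww^{T},\qquad w=(4,-11)^{T}.
\]
Consequently,
\[
\frac{\|f(X_h)-f(X_0)\|_2}{\|X_h-X_0\|_2}=\frac{137}{121+77h}>1
\qquad\text{for }0<h<\frac{16}{77}.
\]

Nothing is lost in problems where \eqref{eq:contraction} does hold for some
$\beta<1$. In that case \eqref{eq:cov} gives
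$\|P-\hP\|_2\le\frac{\beta}{1-\beta}\|A-\hA\|_2$. This yields \eqref{eq:key}
below with $\gamma=\beta/(1-\beta)$, and the rest of our proof applies to
that $\beta$ unchanged.

\section{Conclusion}\label{sec:conclusion}

The surrogate error estimate for linear UKI follows from a single comparison
of positive definite matrices and the usual perturbation identity for a
linear system. Measuring the error relative to $A$ and $P$ removes the need
for a contraction property and makes every constant explicit. Like the
original theorem, the result is limited to linear models of full column rank.
Underdetermined and nonlinear models are not treated here.

\appendix
\section{Proof of Theorem~\ref{thm}}\label{app}

\textit{The precision.} Put $e=2\epsilon HH_\eta$ and
$\delta=e\|A^{-1}\|_2$. As in \cite{GYZ}, the identity
\[
A-\hA=(\G-\hG)^{T}\Se^{-1}\G+\hG^{T}\Se^{-1}(\G-\hG)
\]
gives $\|A-\hA\|_2\le e$. Since $eI\preceq\delta A$, we have
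$(1-\delta)A\preceq\hA\preceq(1+\delta)A$. Lemma~\ref{lem} and the inequality
$P\preceq\So^{-1}$ now yield
\begin{equation}\label{eq:key}
\|P-\hP\|_2\le\gamma e,
\end{equation}
because $\delta\|P\|_2\le\delta\|\So^{-1}\|_2=\gamma e$. By \eqref{eq:cov},
$\|\Ci^{-1}-\hCi^{-1}\|_2\le(1+\gamma)e=e/(1-\beta)$, which is
\eqref{eq:thm1}.

\medskip\noindent
\textit{The mean.} Substituting \eqref{eq:cov} into \eqref{eq:mean} gives
\begin{equation}\label{eq:normal}
M\ri=\G^{T}\Se^{-1}y,\qquad M:=A+(1-\alpha)P\succeq A,
\end{equation}
and the same relations hold with hats. (The hatted system is used in
\cite{GYZ} to bound $\hri$.) Subtracting the two systems, we get
\[
\ri-\hri=M^{-1}\Big[(\G-\hG)^{T}\Se^{-1}y+(\hM-M)\,\hri\Big].
\]
By \eqref{eq:inv} and \eqref{eq:normal}, we have $\|M^{-1}\|_2\le K_1/C_1$
and $\|\hri\|_2\le K_2HH_\eta H_y/C_2$. By \eqref{eq:key}, we have
$\|\hM-M\|_2\le(1+(1-\alpha)\gamma)e=\frac{1-\alpha\beta}{1-\beta}\,e$.
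Therefore
\[
\|\ri-\hri\|_2\le\frac{K_1}{C_1}\left(\epsilon H_\eta H_y
+\frac{1-\alpha\beta}{1-\beta}\cdot2\epsilon HH_\eta\cdot
\frac{K_2HH_\eta H_y}{C_2}\right),
\]
which is \eqref{eq:thm2}.

Finally, if $\epsilon$ is so small that $\delta\le\frac12$, then
$\frac12A\preceq\hA\preceq\frac32A$, so $C_2=C_1/2$ and $K_2=3K_1$ are
admissible. No constant then depends on $\epsilon$ or $\hG$, and both errors
tend to zero with $\epsilon$. \qed

\end{document}
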